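# Eliciting smooth ambiguity with bounded stakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under smooth second-order preferences, mixing bets reveal the belief interval in the limit of infinite stakes. I determine how much can be learned at a finite utility stake $u$. The agent's ambiguity aversion is unknown, smooth, and bounded above and away from zero. Her second-order belief has regular tails and a mean bounded away from 0 and 1. The mixing interval then has worst-case error of order $1/u$, and the full response to all standard mixing bets does no better. Rescaled mixing bets achieve order $1/u^2$, which no mechanism based on bets on the event can improve. With $n$ logit choices, the optimal error is of order $1/(u\min\{u,\log n\})$ once $n$ exceeds a fixed power of $u$. The stake needed for a given accuracy can thus be reduced to its square root but no further, and the full reduction takes exponentially many choices.

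## 1 Introduction

Models of ambiguity distinguish the probabilities an agent considers possible from her attitude toward not knowing which is correct. Schmidt (2019) proposed *mixing bets* to measure the range of these probabilities, the *belief interval*, for a single natural event. For maxmin preferences his measurement is exact. For the smooth preferences of Klibanoff et al. (2005) it is an inner bound, which becomes sharp as the utility of the prize grows without limit. Experiments, however, have bounded prizes and finitely many noisy answers. In this paper, I ask how much of the remaining error is due to mixing bets and how much is unavoidable.

### 1.1 Mixing Bets and the Belief Interval

In a mixing bet with odds $q$, the agent puts a share $x$ of her lottery tickets on an event $E$ and the rest on its complement. She wins a prize with probability $xq$ if $E$ occurs and with probability $(1-x)(1-q)$ otherwise. The choice $x=1-q$ is a full hedge. The *mixing interval* $M$ is spanned by the values $1-q$ at which she splits her tickets.

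A smooth agent has a distribution $P$ over the probability $p$ of $E$ and a concave second-order utility $\phi$. Her belief interval $B$ is spanned by the support of $P$. Schmidt shows that $M\subseteq B$. He also shows that, if ambiguity aversion is bounded away from zero, each interior point of $B$ belongs to $M$ when the utility $u$ of the prize is large enough. His result gives no rate, and it leaves open whether other information would help.

### 1.2 Illustration: What the Mixing Interval Misses

Take Schmidt's example, in which $P$ is uniform on $[0.1,0.8]$, and let $\phi(z)=-e^{-z}$. The lower end $r$ of the mixing interval solves

$$r=0.1+\frac1{u(1-r)}-\frac{0.7}{e^{0.7u(1-r)}-1}.$$

At $u=16$, which corresponds to the strongest aversion he plots, this gives $r\approx0.176$.

One might hope to remove the gap by recovering $P$ and $\phi$ from further choices. This is impossible in general. An agent with $\phi(z)=-e^{-2z}$, whose belief is the law of the average of two independent draws from $P$, has exactly the same preference over bets on $E$. The two agents differ in both attitude and belief, although they share the belief interval. An improvement on $M$ must therefore locate $B$ without identifying $P$ or $\phi$.

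### 1.3 Theoretical Results

Under the regularity conditions of Section 2, the smallest worst-case error for the endpoints of $B$ has the following order when $u$ is large.

| Data | Optimal error | Attained by |
|---|---|---|
| Best responses to all standard mixing bets at one prize | $1/u$ | the mixing interval |
| The entire preference over bets on $E$ | $1/u^2$ | rescaled mixing bets |
| $n\ge u^{C}$ logit choices from arbitrary, adaptively chosen menus of bets on $E$ | $1/(u\min\{u,\log n\})$ | a fixed list of rescaled mixing bets |

Here $C$ is a constant, and the last row takes the logit precision to lie between 1 and $n$. The lower bounds hold even if the analyst knows $\phi$. The upper bounds require no knowledge of $\phi$ beyond the regularity conditions, and no parametric form.

The mixing interval needs a stake of order $1/\varepsilon$ for accuracy $\varepsilon$. The best mechanism needs order $1/\sqrt\varepsilon$, and at that stake it needs $\exp(\Theta(1/\sqrt\varepsilon))$ logit choices. With polynomially many choices, no mechanism gains more than a factor of order $\log u$ over the rate of the mixing interval.

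### 1.4 Related Literature

The closest work is Schmidt (2019), from which I take the mechanism, the target of measurement, the idea of rescaling the odds, and the use of logit noise. Other methods for natural events include those of Baillon et al. (2018) and Abdellaoui et al. (2021). Bose and Daripa (2023) propose a mechanism for the second-order distribution itself. Theorem 2 shows that exact recovery has to use more acts, or admit fewer agents, than I do here.

Identification results for the smooth model use second-order acts (Klibanoff et al., 2005), infinitely repeated experiments (Klibanoff et al., 2014), or states that reveal the true model (Denti and Pomatto, 2022; Ozbek, 2026). None of these is available for a single event. Basu and Echenique (2020) and Chambers et al. (2021) study learning a *preference* from finite data. In the present setting the preference can be learned at a polynomial rate, and the difficulty lies in passing from the preference to the belief interval. I am not aware of earlier optimal rates for this step.

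The proofs borrow from two literatures. Smooth certainty equivalents on two states are the generalized quasi-arithmetic means whose exact equality was studied by Makó and Páles (2008). I use their method of comparing derivatives at constant acts (see also Losonczi et al., 2021), but need to handle approximate equality. Logarithmic rates are familiar from recovering supports by moments or deconvolution (Goldenshluger and Spokoiny, 2004; Brunel et al., 2018). Moment matching, two-point lower bounds (Tsybakov, 2009), and the extrapolation of analytic functions (Demanet and Townsend, 2016) are established tools. The additional obstacle here is that the kernel $\phi$ is unknown, need not be analytic, and need not be identified.

Section 2 treats deterministic choices and Section 3 stochastic choices. Section 4 discusses the scope of the results. All proofs are in the appendix.

## 2 Elicitation under Smooth Second-Order Preferences

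An act $l=(l_1,l_2)\in[0,1]^2$ gives the probability of winning the prize on $E$ and on $E^c$. The prize has utility $u\ge1$, and not winning has utility $0$. Every Anscombe–Aumann act on $\{E,E^c\}$ with outcomes between these two is equivalent to such an $l$. An agent $(\phi,P)$ ranks acts by their probability equivalent

$$V(l)=\frac1u\,\phi^{-1}\Big(\mathbb E_{p\sim P}\big[\phi\big(u(pl_1+(1-p)l_2)\big)\big]\Big).$$

Her belief interval $B=[a,b]$ is the convex hull of the support of $P$. The error between two intervals is $d([a,b],[a',b'])=\max\{|a-a'|,|b-b'|\}$.

Fix any $\kappa\ge\kappa_0$, where the absolute constant $\kappa_0\ge12$ is large enough to admit the examples below. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

**Assumptions 1 (attitude).** The function $\phi$ is five times continuously differentiable on $[0,u]$, with $\phi'>0$. The coefficient of ambiguity aversion $\alpha=-\phi''/\phi'$ satisfies $1\le\alpha\le\kappa$, and its first three derivatives are at most $\kappa$ in absolute value.

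The lower bound 1 fixes the unit of utility. In other units, $u$ is the utility of the prize multiplied by the lower bound on ambiguity aversion.

**Assumptions 2 (belief).** The mean of $P$ lies in $[1/\kappa,1-1/\kappa]$, and for all $s>0$,

$$P[a,a+2s]\le\kappa P[a,a+s],\qquad P[b-2s,b]\le\kappa P[b-s,b].$$

Some tail condition is needed, since an arbitrarily small mass can move an endpoint. This one holds for uniform distributions on intervals and on equally spaced grids, such as the compositions of an Ellsberg urn. For suitable $\kappa$ it also holds for any given beta or finitely supported distribution. The condition on the mean is needed only for Theorem 1.

An agent is *admissible* if she satisfies Assumptions 1 and 2.

### 2.1 Standard Mixing Bets

**Definition 1 (mixing interval; Schmidt, 2019).** Let $x^*(q)$ be the set of maximizers of $V(xq,(1-x)(1-q))$ over $x\in[0,1]$. The mixing interval $M$ is the closed convex hull of the set of $r$ for which $x^*(1-r)$ is neither $\{0\}$ nor $\{1\}$.

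**Theorem 1 (standard mixing bets).** *Every admissible agent satisfies $d(M,B)\le C/u$. For every $u\ge1$ there are two admissible agents with the same $\phi$ and the same $x^*(q)$ for all $q$, such that $d(B_1,B_2)\ge c/u$.*

In the worst case, then, the intensity of mixing improves on the mixing interval by at most a constant factor. The example has belief intervals of length of order $1/u$. Near such an interval, standard mixing bets probe $\phi$ only on a short range of utilities.

### 2.2 Arbitrary Mechanisms

The next example applies to all acts at once, and its belief interval is wide.

**Theorem 2 (indistinguishable beliefs).** *Let $u\ge1$ and $N=\lceil 2u\rceil$, and let $1\le k\le N+2$ be an integer. Let $P_1$ be uniform on $[0.1,0.8]$. There is a distribution $P_2$ with support*

$$\Big[0.1+\frac1{450\,uk},\ 0.8\Big],$$

*whose density on that interval is within 25% of the density of $P_1$, such that the following hold.*

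*(i) For $\phi(z)=-e^{-z}$ and for $\phi(z)=-(N-z)^{N+1}$, the agents $(\phi,P_1)$ and $(\phi,P_2)$ are admissible and satisfy $\sup_l|V_1(l)-V_2(l)|\le e^{-k}$.*

*(ii) For the second $\phi$ and $k=N+2$, they satisfy $V_1=V_2$.*

In part (ii), two agents have the same attitude and the same preference, while their belief intervals differ by at least $1/(2250u^2)$. With bounded stakes, the belief interval is therefore not determined by the preference over bets on the event.

The main result shows that no pair of admissible agents is worse, even if their attitudes differ.

**Theorem 3 (stability of the belief interval).** *There are constants $C_0,u_0,C$, depending only on $\kappa$, with the following property. Let $u\ge u_0$ and $C_0\log u\le k\le u$. If two admissible agents satisfy $\sup_l|V_1(l)-V_2(l)|\le e^{-k}$, then*

$$d(B_1,B_2)\le\frac{C}{uk}.$$

*In particular, for large $u$, equal preferences imply $d(B_1,B_2)\le C/u^2$.*

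The proof rests on a dichotomy. Either the two attitudes nearly coincide, or they nearly solve a differential equation that makes them almost analytic. In both cases the marginal utilities can be replaced by analytic functions that decay like exponentials. Agreement at stake $u$ then extends, for these functions, to stakes of order $uk$. At such stakes a gap much larger than $1/(uk)$ would be visible.

### 2.3 Rescaled Mixing Bets

**Definition 2 (rescaled mixing bet).** A rescaled mixing bet has odds $q$, a base probability $z$ and a scale $t$. The share $x$ yields the act $(z+txq,\ z+t(1-x)(1-q))$. The agent chooses between the full hedge $x=1-q$ and one specified pure bet, $x=1$ or $x=0$. Both options must lie in $[0,1]^2$.

Every comparison of an act $l$ with a constant act $\bar l$ strictly between $l_1$ and $l_2$ has this form. If $l_1>l_2$, take the pure bet $x=1$ with

$$z=l_2,\qquad q=\frac{l_1-\bar l}{l_1-l_2},\qquad t=\frac{l_1-l_2}{q}.$$

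The other case is symmetric. Deterministic answers to all rescaled mixing bets therefore reveal $V$. By Theorem 3 they locate $B$ within $C/u^2$, and by Theorem 2 no mechanism improves this order.

## 3 Stochastic Choices

Suppose now that the agent picks $l$ from a finite menu with probability proportional to $e^{\sigma V(l)}$, with independent noise across menus. A *mechanism with $n$ choices* presents at most $n$ menus and then reports an interval $\hat B$. It may randomize, and each menu may depend on earlier answers.

**Theorem 4 (stakes and choices).**

*(i) Let $u\ge1$, $n\ge2$ and $0<\sigma\le n$. For every mechanism with $n$ choices, some admissible agent has*

$$\mathbb E\,d(\hat B,B)\ge\frac{c}{u\min\{u,\log n\}}.$$

*This holds even if the mechanism is told $\phi$ and $\sigma$.*

*(ii) Let $u\ge C$ and $n\ge u^C$. There is a mechanism consisting of a fixed list of at most $n$ rescaled mixing bets such that, for every admissible agent and every $\sigma\ge1$,*

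$$\mathbb E\,d(\hat B,B)\le\frac{C}{u\min\{u,\log n\}}.$$

While $\log n$ is small relative to $u$, doubling the stake has the same effect on this rate as squaring the number of choices. Once $\log n$ reaches order $u$, further choices no longer improve the order of the worst-case error. In the range covered by both parts, larger menus, adaptive designs and knowledge of the agent's attitude are each worth at most a constant factor.

## 4 Discussion

The results support the belief interval as a measure of perception. It is determined up to $O(1/u^2)$ even in cases where the second-order belief and the attitude cannot be separated at any stake. They also show why the simple mixing interval is hard to beat with a realistic number of choices.

The lower bound of order $1/u^2$ does not depend on the noise model, or on whether the agent hedges across questions, because the two agents in Theorem 2(ii) rank all acts alike. The upper bounds assume that choices are made in isolation and that objective lotteries are evaluated by expected utility.

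All rates are worst-case rates over the admissible class, and a parametric restriction on $P$ may allow faster ones. The polynomial $\phi$ in Theorem 2 depends on $u$, so there is no conflict with Schmidt's limit for a fixed agent. I have not optimized the constants. For $n<u^C$, only the lower bound in Theorem 4 is proved.

## Appendix: Proofs

### Preliminaries

Write $\psi=\phi'$. Extend $\alpha$ continuously to $\mathbb R$ by constants outside $[0,u]$, extend $\phi$ accordingly, and add a constant so that $\phi(\infty)=0$. Then

$$e^{-\kappa w}\le\frac{\psi(z+w)}{\psi(z)}\le e^{-w}\quad(w\ge0),\qquad \frac\psi\kappa\le-\phi\le\psi. \tag{1}$$

Let $\Gamma(z,h)=\phi^{-1}(\mathbb E\phi(z+hp))$, so that $uV(l)=\Gamma(ul_2,u(l_1-l_2))$. By (1),

$$\partial_z\Gamma=\frac{\mathbb E\psi(z+hp)}{\psi(\Gamma)}\in[1/\kappa,\kappa]. \tag{2}$$

Since $V$ is monotone, it is $\kappa$-Lipschitz in the maximum norm.

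Put $F(s)=P[a,a+s]$ and $D=\lceil\log_2\kappa\rceil$. Assumptions 2 give $F(\lambda s)\le\kappa\lambda^DF(s)$ for $\lambda\ge1$. Let $\beta=1/(4\kappa)$. Summing over intervals of length $1/h$ gives, for $h>0$,

$$\mathbb E\big[h(p-a)e^{-\beta h(p-a)}\big]\le CF(1/h). \tag{3}$$

Also $\mathbb Ee^{-\kappa h(p-a)}\ge e^{-\kappa}F(1/h)$. Together with (1), this yields

$$\frac{\mathbb E[p\,\psi(z+hp)]}{\mathbb E[\psi(z+hp)]}\le a+\frac Ch. \tag{4}$$

### Proof of Theorem 1

Let $r=1-q$. Given $p$, the winning probability is $r(1-r)+(p-r)(x-r)$. Hence $x^*=\{1\}$ for $r<a$ and $x^*=\{0\}$ for $r>b$, so $M\subseteq B$. If $a=b$, then $M=B$.

Let $a<b$, and let $m$ be the mean of $P$. Expected second-order utility is strictly concave in $x$, and its derivative at $x=r$ has the sign of $m-r$. Thus $m\in M$, and the optimal $x$ is positive for $r<m$. The derivative at $x=1$ has the sign of $\mathbb E[(p-r)\psi(u(1-r)p)]$. For $r<m$ we have $1-r\ge1/\kappa$, so by (4) this derivative is negative when $a+C/u<r<m$. These values of $r$ belong to $M$. The upper endpoint is symmetric.

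For the example, take $\alpha(u/4+y)=2/(1-2y)$ for $|y|\le1/10$. Continue it to a fixed smooth function of $y$ that has values in $[1,3]$ and is constant on each side outside $[-1,1]$. Then $\phi$ is quadratic within $1/10$ of $u/4$.

Put $\varepsilon=1/(30u)$. Let $P_1$ give mass $\frac12$ to each of $\frac12\pm\varepsilon$. Let $P_2$ give mass $\frac14$ to each of $\frac12\pm\sqrt2\varepsilon$ and mass $\frac12$ to $\frac12$. Both agents are admissible, and their beliefs have the same mean and variance.

For $r\notin B_2$, they choose the same corner. For $r,p\in B_2$ and any $x$, the argument of $\phi$ is within $2u\varepsilon^2+2\sqrt2u\varepsilon\le1/10$ of $u/4$, so the two objectives coincide. Finally, $d(B_1,B_2)=(\sqrt2-1)\varepsilon$. ∎

### Proof of Theorem 2

Put $a=0.1$, $\ell=k/(50u)$ and $\varepsilon=\ell/(9k^2)=1/(450uk)$. Since $k\le5u$, we have $\ell\le0.1$. The construction moves the mass of $[a,a+\varepsilon]$ into $I=[a+\varepsilon,a+\varepsilon+\ell]$ while preserving all moments of order below $k$.

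Let $L_j$ be the Legendre polynomial of degree $j$, transferred affinely from $[-1,1]$ to $I$. Then $|L_j|\le1$ on $I$ and $\int_IL_j^2=\ell/(2j+1)$. By Laplace's integral formula, the standard Legendre polynomial at $-1-y$, $y\ge0$, has modulus at most $e^{j\operatorname{arcosh}(1+y)}\le e^{j\sqrt{2y}}$. Taking $y\le2\varepsilon/\ell$ gives $|L_j|\le e^{2/3}<2$ on $[a,a+\varepsilon]$ for $j<k$. Define

$$\xi(p)=\sum_{j<k}\frac{2j+1}{\ell}\,L_j(p)\int_a^{a+\varepsilon}L_j .$$

On $I$ we have $|\xi|\le2\varepsilon k^2/\ell<1/4$. By orthogonality, $\int_If\xi=\int_a^{a+\varepsilon}f$ for every polynomial $f$ of degree below $k$.

Let $P_2$ have density $(1+\xi\mathbf 1_I)/0.7$ on $[a+\varepsilon,0.8]$. It is a probability distribution, and it agrees with $P_1$ on these polynomials. This proves (ii).

Both beliefs satisfy Assumptions 2 with constant 4. Both choices of $\phi$ satisfy Assumptions 1 with constant 12. On $[0,u]$ they also satisfy $1\le\alpha\le2$ and $|\phi^{(j)}|\le2^{j-1}\psi$ for all $j\ge1$.

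Fix an act and let $Z(p)=u(pl_1+(1-p)l_2)$. On $I'=[a,a+\varepsilon+\ell]$, the function $Z$ exceeds its minimum $Z_*$ by at most $k/45$. The Taylor polynomial of $\phi$ at $Z_*$ of degree $k-1$ therefore approximates $\phi(Z)$ on $I'$ within

$$\frac{2^{k-1}(k/45)^k}{k!}\,\psi(Z_*)\le\frac12\Big(\frac{2e}{45}\Big)^k\psi(Z_*).$$

The signed measure $P_1-P_2$ is carried by $I'$ and annihilates that polynomial. Its total variation norm is at most $P_1(I')$, and $P_1(I')\psi(Z_*)\le e^{2k/45}\,\mathbb E_1\psi(Z)$. Since $2e^{1+2/45}/45<e^{-2}$ and $\psi\le-2\phi$,

$$|\mathbb E_1\phi(Z)-\mathbb E_2\phi(Z)|\le e^{-2k}\,|\mathbb E_1\phi(Z)|.$$

By (1), the function $-\log(-\phi)$ has derivative at least 1. Hence $u|V_1-V_2|\le-\log(1-e^{-2k})\le e^{-k}$. ∎

### Proof of Theorem 3

Call a quantity *negligible* if its modulus is at most $Cu^Ce^{-ck}$, uniformly in its arguments and with constants that do not depend on $C_0$ or $u_0$. Only finitely many such bounds occur. We choose $C_0$ and $u_0$ last, so that $k$ is large and each negligible quantity is below any bound of the form $cu^{-C}$ that the argument requires.

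We use the Landau–Kolmogorov interpolation inequality on a unit interval or unit square: for $0<i<j$,

$$\|\nabla^if\|_\infty\le C\big(\|f\|_\infty+\|f\|_\infty^{1-i/j}\|\nabla^jf\|_\infty^{i/j}\big).$$

Thus a negligible function with bounded derivatives of order $j$ has negligible derivatives of lower order.

Exchanging $E$ and $E^c$ exchanges the roles of the endpoints. It therefore suffices to bound $a_2-a_1$, assuming $a_1\le a_2$.

**Step 1: a dichotomy for the attitudes.**

Assumptions 1 give $|\phi_i^{(j)}|\le C\psi_i$ on $[0,u]$ for $1\le j\le5$. Differentiate $\phi_i(\Gamma_i)=\mathbb E_i\phi_i(z+hp)$ repeatedly, divide by $\psi_i(\Gamma_i)$, and use (2). By induction, the partial derivatives of $\Gamma_i$ of orders 1 to 5 are bounded by $C$ whenever $z,z+h\in[0,u]$. This domain is a square in the coordinates $(z,z+h)$. By interpolation,

$$\Gamma_1-\Gamma_2\text{ and its partial derivatives up to order 4 are negligible.} \tag{5}$$

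Let $m_i$, $v_i$ and $\mu_i$ be the mean, variance and fourth central moment of $P_i$. We have

$$\phi'''/\psi=\alpha^2-\alpha',\qquad \phi''''/\psi=-(\alpha''-3\alpha\alpha'+\alpha^3).$$

Taylor expansion at $h=0$ therefore gives (compare Losonczi et al., 2021)

$$\partial_h\Gamma_i=m_i,\qquad(\partial_h-m_i\partial_z)^2\Gamma_i=-v_i\alpha_i,$$

$$(\partial_h-m_i\partial_z)^4\Gamma_i=3v_i^2\alpha_i^3-\mu_i(\alpha_i''-3\alpha_i\alpha_i'+\alpha_i^3).$$

By (5), each of these three quantities differs negligibly between the agents.

Suppose first that $\min\{v_1,v_2\}\le u^{-4}$. Then both variances are at most $Cu^{-4}$. By Assumptions 2, each outer quarter of $B_i$ has mass at least $\kappa^{-2}$, so $v_i\ge c(b_i-a_i)^2$. Both intervals thus have length at most $Cu^{-2}$, and they contain the nearly equal means. Hence $d(B_1,B_2)\le Cu^{-2}\le C/(uk)$.

From now on let $v_1,v_2>u^{-4}$, and put $\tau=v_1/v_2$ and $\alpha=\alpha_1$. Then $\alpha_2-\tau\alpha$ is negligible, so $\tau\in[1/(2\kappa),2\kappa]$. By interpolation, the first two derivatives of $\alpha_2-\tau\alpha$ are negligible too. Substituting into the fourth-order expression shows that

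$$\lambda_2\alpha''+\lambda_1\alpha\alpha'+\lambda_0\alpha^3\quad\text{is negligible on }[0,u], \tag{6}$$

where $\lambda_2=\mu_1-\tau\mu_2$, $\lambda_1=3(\tau^2\mu_2-\mu_1)$, and $\lambda_0$ does not depend on $z$. Note that

$$3\lambda_2+\lambda_1=3\tau(\tau-1)\mu_2,\qquad\mu_2\ge v_2^2\ge u^{-8}.$$

Write the bound in (6) as $Cu^Ce^{-2\gamma k}$. If $|\tau-1|\le e^{-\gamma k}$, then $\alpha_1-\alpha_2$ is negligible. Otherwise we can divide (6) by $\max\{|\lambda_1|,|\lambda_2|\}\ge cu^{-8}e^{-\gamma k}$. One of two cases therefore holds:

- *First case:* $\alpha_1-\alpha_2$ is negligible on $[0,u]$.
- *Second case:* (6) holds with $\max\{|\lambda_1|,|\lambda_2|\}=1$.

**Step 2: analytic replacements for the marginal utilities.**

Put $H=u/10$ and $g=H(a_2-a_1)$. The goal is to show $g\le C/k$.

Draw $p_i\sim P_i$ independently, and set $S_i=H(p_i-a_1)\in[0,H]$ and $S=S_1+S_2$. For $|z-u/2|\le H$, $t\in[1,3]$ and $j\in\{0,1\}$, define

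$$f_{ij}(z,t)=\mathbb E\big[S_i^j\,\psi_i(z+tS_i)\big]\big/\psi_i(z).$$

Evaluate $\Gamma_i$ and its derivatives at $(z-tHa_1,tH)$, which lies in the domain of (5). Then

$$f_{i0}=\frac{\psi_i(\Gamma_i)}{\psi_i(z)}\,\partial_z\Gamma_i,\qquad f_{i1}=\frac{\psi_i(\Gamma_i)}{\psi_i(z)}\,H(\partial_h\Gamma_i-a_1\partial_z\Gamma_i). \tag{7}$$

By (2) and (5),

$$f_{11}/f_{10}-f_{21}/f_{20}\quad\text{is negligible.} \tag{8}$$

The first ratio is at most $C$ by (4), and the second is at least $g$. Hence $g\le C$.

*Claim.* There are a number $L\in[ck,k]$ and functions $\Psi_1,\Psi_2$, holomorphic near the disc $\Omega=\{w:|w|^2\le L\operatorname{Re}w\}$ and real on $[0,L]$, with two properties. First,

$$|\Psi_i(w)|\le e^{-\beta\operatorname{Re}w}\ \text{ on }\Omega,\qquad\Psi_i(w)\ge e^{-Cw}\ \text{ on }[0,L]. \tag{9}$$

Second, with $G(t)=(S_2-S_1)\Psi_1(tS_1)\Psi_2(tS_2)$,

$$W(t)=\mathbb E[G(t);\,S\le L/70]\quad\text{is negligible for }t\in[1,3]. \tag{10}$$

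*Proof of the claim in the first case.* For $z\le y\le u$, the ratios $\psi_i(y)/\psi_i(z)=\exp(-\int_z^y\alpha_i)$ are at most 1, are $\kappa$-Lipschitz in $y$, and differ negligibly between the agents. In (7) we have $\Gamma_i\in[z,u]$, so $f_{1j}-f_{2j}$ is negligible. It follows that

$$\mathbb E[S_1^j\psi_1(z+tS_1)]-\mathbb E[S_2^j\psi_1(z+tS_2)] \tag{11}$$

is $\psi_1(z)$ times a negligible quantity when $|z-u/2|\le H$. For every real $z$, its modulus is at most $H\psi_1(z)$.

Take $L=k/(20(\kappa+1))$ and $\Psi_1=\Psi_2=\Psi$, where

$$\Psi(w)=\frac{\int_{\mathbb R}\psi_1(u/2+y)\,e^{-(y-w)^2/(2L)}\,dy}{\int_{\mathbb R}\psi_1(u/2+y)\,e^{-y^2/(2L)}\,dy}.$$

This function is entire. For real $w\ge0$, a change of variable and (1) give $e^{-\kappa w}\le\Psi(w)\le e^{-w}$. On $\Omega$,

$$|\Psi(w)|\le\Psi(\operatorname{Re}w)\,e^{(\operatorname{Im}w)^2/(2L)}\le e^{-\operatorname{Re}w/2}.$$

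This proves (9).

Now integrate (11) at $z=u/2+y$ against $e^{-y^2/(2L)}$, and divide by the denominator of $\Psi$, which is at least $c\psi_1(u/2)$. For $|y|>H$ we have $\kappa|y|-y^2/(2L)\le-|y|$, because $k\le u$. That range therefore contributes at most $CHe^{-H}$, which is negligible.

Hence $\mathbb E[S_1^j\Psi(tS_1)]-\mathbb E[S_2^j\Psi(tS_2)]$ is negligible for $j=0,1$. By independence, $\mathbb EG(t)$ is negligible. The event $S>L/70$ contributes at most $He^{-L/70}$, which proves (10).

*Proof of the claim in the second case.* Define

$$T(w)=\int_0^w\alpha(u/2+y)\,dy,\qquad Y(T(w))=\alpha(u/2+w)^2.$$

The function $Y$ is defined at least on $[-u/2,u/2]$ and takes values in $[1,\kappa^2]$. Its derivatives with respect to $T$ are $Y'=2\alpha'$ and $Y''=2\alpha''/\alpha$. Multiplying (6) by $2/\alpha$ gives

$$|\lambda_2Y''+\lambda_1Y'+2\lambda_0Y|\le\delta,$$

where $\delta$ is negligible. Since $Y$ and $Y'$ are bounded and $Y\ge1$, integration over $[-u/2,u/2]$ gives $|\lambda_0|\le C/u$.

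Let $R=\eta k$, with a small constant $\eta\le1/4$. We approximate $Y$ on $[-R,R]$ by an exact solution $\hat Y$.

- If $|\lambda_2|\ge1/2$, let $\hat Y$ solve the homogeneous equation with the same value and derivative as $Y$ at 0. Gronwall's inequality gives $|Y-\hat Y|\le C\delta e^{CR}$.
- If $|\lambda_2|<1/2$, then $|\lambda_1|=1$. The polynomial $\lambda_2x^2+\lambda_1x+2\lambda_0$ changes sign on $[-\frac14,\frac14]$. It thus factors as $(\lambda_2x+\lambda)(x-\rho)$ with $|\rho|\le\frac14$ and $|\lambda|\ge\frac78$. The bounded function $Z=Y'-\rho Y$ satisfies $|\lambda_2Z'+\lambda Z|\le\delta$. Integrating over a distance $R$ in the direction in which homogeneous solutions decay gives $|Z|\le C(\delta+e^{-R})$ on $[-R,R]$. This bound is immediate if $\lambda_2=0$. For $\hat Y(T)=Y(0)e^{\rho T}$ we obtain $|Y-\hat Y|\le CRe^{R/4}(\delta+e^{-R})$.

For small $\eta$, the difference $Y-\hat Y$ is negligible either way. In particular, $0<\hat Y\le2\kappa^2$ on $[-R,R]$.

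Positivity also bounds $\hat Y$ in the complex plane. For real $s$, write

$$\hat Y(s+\zeta)=e^{\theta\zeta}\Big(\hat Y(s)\cosh\omega\zeta+\chi(s)\frac{\sinh\omega\zeta}{\omega}\Big).$$

Here $\theta$ and $\chi(s)$ are real, $\omega$ is real or purely imaginary, and $\omega=0$ is read as a limit. For $|s|\le R/2$, positivity at $\zeta=\pm R/2$ gives $|\chi(s)|\le\hat Y(s)\,|\omega\coth(\omega R/2)|$. Thus, for real $|y|\le R/2$,

$$|\hat Y(s+iy)|\le\hat Y(s)\big(|\cos\omega y|+|\sin\omega y|\,|\coth(\omega R/2)|\big)\le4\hat Y(s).$$

For real $\omega$, the last step uses $\min\{1,x\}\coth x<2$ for $x>0$. For imaginary $\omega$, it uses $|\omega|R\le\pi/2$, which holds because $\hat Y$ has no zero in $[-R,R]$.

Cauchy's estimate now gives $|\hat Y'|\le C/R$ on $|\zeta|\le R/4$. Since $\hat Y(0)=\alpha(u/2)^2\ge1$, on a disc of radius $cR$ the function $\sqrt{\hat Y}$ is holomorphic, bounded by $2\kappa$, and $(C/R)$-Lipschitz. The equation

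$$\hat T'=\sqrt{\hat Y(\hat T)},\qquad\hat T(0)=0,$$

therefore has a holomorphic solution on a smaller disc of radius $cR$. This solution is real on the real axis and satisfies $|\hat T(w)-\alpha(u/2)w|\le C|w|^2/R$.

Let $L$ be a sufficiently small constant multiple of $R$. Then $\operatorname{Re}\hat T(w)\ge\frac12\operatorname{Re}w$ on $\Omega$, and $\Psi_1=e^{-\hat T}$ and $\Psi_2=e^{-\tau\hat T}$ satisfy (9).

Since $T'=\sqrt{Y(T)}$, Gronwall's inequality with Lipschitz constant $C/R$ shows that $T-\hat T$ is negligible on $[0,L]$. On that interval, $\Psi_i(w)$ thus differs negligibly from $\psi_i(u/2+w)/\psi_i(u/2)$. Substitute these ratios in $W(t)$ and then drop the restriction $S\le L/70$. Both changes are negligible. The result is $f_{10}f_{21}-f_{11}f_{20}$ at $z=u/2$, which is negligible by (8) and $f_{i0}\le1$. The claim is proved.

**Step 3: extrapolation to larger stakes.**

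Let $14\le K\le L/5$, and put

$$\nu=\Pr(S_1\le1/K)\,\Pr(S_2\le g+1/K).$$

We show that

$$\big|\mathbb E[G(K);\,S\le L/(5K)]\big|\le\frac\nu K\big(Ce^{-cL/K}+\text{negligible}\big). \tag{12}$$

By Assumptions 2, $\Pr(S\le s)\le\kappa^2\nu\max\{1,Ks\}^{2D}$. Taking $s=2H$ gives $\nu/K\ge cu^{-C}$. With $J=2D+1$, summing over intervals of length $1/x$ gives

$$\mathbb E[Se^{-\beta xS/4}]\le C\,\frac\nu K\Big(\frac Kx\Big)^J\qquad(1\le x\le4K). \tag{13}$$

Let $N=\lfloor\eta'L\rfloor$, with a small constant $\eta'\le\beta/80$, and define

$$Q(t)=\frac{(t/K)^{2J}}{t-K}\left(\frac{1-2/K}{1-2/t}\right)^N.$$

The only finite poles of this rational function are at $2$ and $K$. The residue at $K$ is 1.

For $r\ge7$, let $\mathcal C_r$ be the circle with diameter $[1,r]$. On and inside it, $|t|^2\le r\operatorname{Re}t$. If $rS\le L$, then $tS_i\in\Omega$ there, so $G$ is holomorphic and

$$|G(t)|\le Se^{-\beta S\operatorname{Re}t}.$$

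On the circle, $|t|^2=(r+1)(\operatorname{Re}t-1)+1$. Hence

$$|1-2/t|^2=1-\frac{4(\operatorname{Re}t-1)}{|t|^2}\ge1-\frac4{r+1}\ge e^{-8/r}.$$

If $r=4K$ or $7\le r\le K/2$, then also $|t-K|\ge K/2$ on $\mathcal C_r$, and consequently

$$|Q(t)|\le\frac CK\Big(\frac{\operatorname{Re}t}K\Big)^Je^{4N/r-2N/K}. \tag{14}$$

Choose the circle according to the realization of $S$. Take $r=4K$ if $S\le L/(5K)$, and $r=L/(10S)$ if $L/(5K)<S\le L/70$. In both cases $rS\le L$. The first circle encloses both poles. The second has $7\le r<K/2$ and encloses only the pole at 2. Apply the residue theorem and take expectations:

$$2\pi i\,\mathbb E[G(K);\,S\le L/(5K)]=\mathbb E\Big[\oint_{\mathcal C_r}GQ\,dt;\ S\le L/70\Big]-\oint_{|t-2|=1/2}WQ\,dt.$$

There are three contributions to bound.

- *The event $S\le L/(5K)$.* The circle is fixed and has length at most $4\pi K$. By (14), and (13) with $x=\operatorname{Re}t$, the contribution is at most $C(\nu/K)e^{-N/K}$.
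- *The event $L/(5K)<S\le L/70$.* Here $S\ge1$ and $4N/r\le\beta S/2$. With $x=\operatorname{Re}t\ge1$,
$$|GQ|\le CK^{-J-1}e^{-2N/K}x^JSe^{-\beta Sx/2}\le CK^{-J-1}e^{-2N/K}Se^{-\beta S/4}.$$
The circle has length at most $\pi K$. By (13) with $x=1$, the contribution is at most $C(\nu/K)e^{-2N/K}$.
- *The small circle.* The function $W$ is holomorphic and bounded by $2H$ on $|t-2|\le1$. By (10) it is negligible on the real diameter. In each half-disc, the diameter has harmonic measure at least $1/3$ from the points with $|t-2|\le1/2$. By the two-constants theorem, $W$ is negligible on $|t-2|=1/2$, with constants independent of $\eta'$. On this circle $|Q|\le C5^N$, so the integral is negligible for small $\eta'$.

Since $\nu/K\ge cu^{-C}$, these bounds prove (12).

**Step 4: a gap would be visible.**

Suppose $g>0$, and set $K=A/g$ for a large constant $A\ge2$. Since $g\le C$, we can ensure $K\ge14$. If $K>L/5$, then $g<5A/L\le C/k$, as required.

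Otherwise put $w_i=KS_i$, so that $w_2\ge A$ almost surely. Then

$$K\,\mathbb E[G(K);\,S\le L/(5K)]=\mathbb E\big[(w_2-w_1)\Psi_1(w_1)\Psi_2(w_2);\ w_1+w_2\le L/5\big]. \tag{15}$$

Condition on $w_2$. If $w_2>L/5-1$, the restriction forces $w_1\le1$, and the integrand is nonnegative. If $w_2\le L/5-1$, then (9) and (3) give

$$\mathbb E_{w_1}\big[(w_2-w_1)\Psi_1(w_1);\ w_1\le L/5-w_2\big]\ge(Ae^{-C}-C)\Pr(w_1\le1).$$

These constants do not depend on $A$. Fix $A$ so large that the factor in parentheses is at least 1.

As $k$ is large, $A+1\le L/5-1$. Retaining only $w_2\in[A,A+1]$ shows that (15) is at least $e^{-C(A+1)}\nu=c\nu$. Comparison with (12) gives $L/K\le C$. Hence $g=A/K\le C/k$, and $a_2-a_1=g/H\le C/(uk)$. ∎

### Proof of Theorem 4

(i) Use the two agents of Theorem 2 with the polynomial $\phi$ and

$$k=\min\{\lceil2\log n\rceil+2,\ \lceil2u\rceil+2\}.$$

Their lower endpoints differ by $\varepsilon\ge c/(u\min\{u,\log n\})$. Their values differ by at most $\delta=e^{-2}n^{-2}$, by part (i) or part (ii) of that theorem.

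In any menu, the ratio of their choice probabilities lies between $e^{-2\sigma\delta}$ and $e^{2\sigma\delta}$. Given the history, the mechanism acts in the same way for both agents. The likelihood ratio of a complete history is thus at least $e^{-2n\sigma\delta}\ge1/2$. Therefore

$$\mathbb E_1d(\hat B,B_1)+\mathbb E_2d(\hat B,B_2)\ge\tfrac12\,\mathbb E_1\big[d(\hat B,B_1)+d(\hat B,B_2)\big]\ge\varepsilon/2.$$

(ii) Take the grid in $[0,1]$ with mesh $\delta=1/(\lfloor n^{1/6}\rfloor-1)$. For all grid points $l_1,l_2,\bar l$ with $\bar l$ strictly between $l_1$ and $l_2$, offer the choice between $l$ and the constant act $\bar l$. These are at most $\sqrt n$ rescaled mixing bets. Repeat each $\lfloor\sqrt n\rfloor$ times.

If $|V(l)-\bar l|\ge\delta$, the better option is chosen with probability at least $\frac12+\frac\delta5$. By Hoeffding's inequality, it wins a strict majority in all such questions, except with probability at most

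$$\sqrt n\,e^{-cn^{1/6}}\le C/n\le C/u^2.$$

Call an admissible agent *consistent* with the data if her preferred option wins a strict majority in every question in which her own value difference is at least $\delta$. Report the belief interval of a consistent agent, or $[0,1]$ if there is none. Outside the exceptional event, the true agent is consistent.

The values of two consistent agents differ by at most $3\delta$ at each grid act. Otherwise some grid point $\bar l$ would lie between the two values at distance at least $\delta$ from each, and the agents would require opposite majorities. By the Lipschitz bound, their values differ everywhere by at most $(3+2\kappa)\delta\le n^{-1/7}$, for large $n$.

Apply Theorem 3 with $k=\min\{u,\frac17\log n\}$. Its hypothesis $k\ge C_0\log u$ holds when $u$ is large and $n\ge u^{7C_0}$. Outside the exceptional event, the error is therefore at most $C/(uk)$. The exceptional event adds at most $C/u^2\le C/(uk)$ to the expected error. ∎

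## References

Abdellaoui, M., P. Colo, and B. Hill (2021). Eliciting multiple prior beliefs. Working paper, HEC Paris.

Baillon, A., Z. Huang, A. Selim, and P. Wakker (2018). Measuring ambiguity attitudes for all (natural) events. *Econometrica* 86, 1839–1858.

Basu, P. and F. Echenique (2020). On the falsifiability and learnability of decision theories. *Theoretical Economics* 15, 1279–1305.

Bose, S. and A. Daripa (2023). Eliciting second-order beliefs. *Journal of Mathematical Economics* 107, 102865.

Brunel, V.-E., J. Klusowski, and D. Yang (2018). Estimation of convex supports from noisy measurements. arXiv:1804.09879.

Chambers, C., F. Echenique, and N. Lambert (2021). Recovering preferences from finite data. *Econometrica* 89, 1633–1664.

Demanet, L. and A. Townsend (2016). Stable extrapolation of analytic functions. arXiv:1605.09601.

Denti, T. and L. Pomatto (2022). Model and predictive uncertainty: A foundation for smooth ambiguity preferences. *Econometrica* 90, 551–584.

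Goldenshluger, A. and V. Spokoiny (2004). On the shape-from-moments problem and recovering edges from noisy Radon data. *Probability Theory and Related Fields* 128, 123–140.

Klibanoff, P., M. Marinacci, and S. Mukerji (2005). A smooth model of decision making under ambiguity. *Econometrica* 73, 1849–1892.

Klibanoff, P., S. Mukerji, and K. Seo (2014). Perceived ambiguity and relevant measures. *Econometrica* 82, 1945–1978.

Losonczi, L., Zs. Páles, and A. Zakaria (2021). On the equality of two-variable general functional means. *Aequationes Mathematicae* 95, 1011–1036.

Makó, Z. and Zs. Páles (2008). On the equality of generalized quasi-arithmetic means. *Publicationes Mathematicae Debrecen* 72, 407–440.

Ozbek, K. (2026). Implicit smooth ambiguity: Perception, attitude, and identification. arXiv:2609.26964.

Schmidt, P. (2019). Eliciting ambiguity with mixing bets. arXiv:1902.07447, revised version.

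Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
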